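\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\OM}{\mathcal{O}(\mathcal{M})}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rp}{\operatorname{Re}}

\begin{document}

\title[Regulation with an Unknown Arrangement of Materials]{Robust Regulation of Port-Hamiltonian Systems with an Unknown Arrangement of Materials}
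\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an impedance passive port-Hamiltonian system of arbitrary order $N$ with full boundary control and observation. Its Hamiltonian density is only known to be a measurable function with values in a given compact set of at least two materials. Assuming that the internal damping vanishes on a set of positive measure, we show that all these plants are exponentially stabilizable if and only if $N$ is odd and the materials have the same impedance matrix. In that case one controller regulates all of them, exactly when none has a transmission zero at a signal frequency. In every other case no boundary controller exponentially stabilizes a Baire generic arrangement. We apply the results to the Euler-Bernoulli beam and the Airy equation.
\end{abstract}

\maketitle

\section{Introduction}

A controller with an internal model keeps tracking its reference under the perturbations of the plant that preserve exponential stability of the closed loop. Humaloja and Paunonen \cite{HumPau18} proved this for boundary control systems and constructed such a controller for impedance passive port-Hamiltonian systems
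$$
\partial_t x=\sum_{k=0}^N P_k\,\partial_\zeta^k(\Ha x)
$$
of arbitrary order $N$. Their class of tolerated perturbations is implicit, and the perturbations of the dynamics that they name are small bounded ones. In practice the uncertain quantity is the density $\Ha(\zeta)$, which contains the masses and stiffnesses. We therefore ask the following question. \emph{If we know the set $\M$ of materials that the plant is made of, but not how they are arranged, for which $\M$ is robust regulation possible?}

Our main result answers this for every order, every number of components and every compact $\M$ with at least two elements, provided that all boundary ports are available and $\rp P_0=0$ on a set of positive measure. All arrangements are exponentially stabilizable if and only if $N$ is odd and the impedance matrix
\begin{equation}\label{eq:Z}
Z(M):=M^{-1/2}\,\big|M^{1/2}P_NM^{1/2}\big|\,M^{-1/2}
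\end{equation}
is the same for all $M\in\M$ (Theorems \ref{thm:pos} and \ref{thm:neg}). The second condition is automatic if $P_N$ is definite. Thus systems of Korteweg-de Vries type need no regularity of $\Ha$ at all, whereas any two different materials can be arranged into an Euler-Bernoulli beam that no boundary controller stabilizes exponentially. Our second result is that, under the same hypotheses, transmission zeros are the only further obstacle to regulation (Theorem \ref{thm:reg}).

Most earlier work on rough densities concerns $N=1$. There, strict boundary dissipation gives exponential stability if $\Ha$ has bounded variation \cite{Sch18} or leaves the positive and negative spectral subspaces of $P_1$ invariant \cite{TroWau22}. Up to a change of coordinates, the latter is our sufficient condition for $N=1$. Kuettler and Waurick \cite{KueWau26} characterize exponential stability for an individual measurable density, again for $N=1$, by a bound on fundamental solutions over all frequencies. Castro and Zuazua \cite{CasZua02} constructed H\"older continuous strings that are not observable from the boundary, and the idea of trapping waves in rapidly oscillating layers comes from there. For general $N$, Augner \cite{Aug16} proved exponential stability under full boundary dissipation for Lipschitz densities, see \cite[Rem.~3.9]{Aug18}. In \cite[Lem.~7]{HumPau18} this is stated without the Lipschitz hypothesis. For $\rp P_0=0$, Corollary \ref{cor:all} shows that the statement is true in that generality exactly when $N$ is odd and $P_N$ is definite.

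The sufficiency proof uses a matrix version of Kato's smoothing multiplier \cite{Kat83}, which was applied to boundary control in \cite{Ros97}. Necessity takes more work. With two materials we can vary only one scalar function. A periodic layer that stops one pair of waves may let others pass, and the lower order terms couple all of them. We separate one pair from the rest by modulating the layer on two further scales. The tools are adapted from coupled wave theory \cite{KogSha72} and from the semiclassical analysis of slowly perturbed periodic operators \cite{GerMar91}. The controller that we use is the known passive one \cite{RebWei03, Pau19}; see \cite{PauLeG21} for related port-Hamiltonian designs.

Section \ref{sec:plant} describes the control system. Sections \ref{sec:pos} and \ref{sec:neg} contain the two halves of the stabilization result, and Section \ref{sec:reg} treats regulation. Examples are given in Section \ref{sec:ex}. The periodic layers are constructed in the Appendix.

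We write $\|\cdot\|$ for the $L^2$-norm, $\|\cdot\|_k$ for the $H^k$-norm and $D$ for $-i$ times the derivative. The domain and spectrum of an operator $A$ are $\D(A)$ and $\sigma(A)$. For a matrix $P$ we put $\rp P=\frac12(P+P^*)$, and the absolute value in \eqref{eq:Z} is that of a Hermitian matrix. The positive constants $c$ and $C$ may change from line to line. A set is residual if it contains a countable intersection of dense open sets.

\section{The plant, materials and controller}\label{sec:plant}

Let $P_k\in\CC^{n\times n}$ satisfy $P_k^*=(-1)^{k+1}P_k$ for $1\le k\le N$, with $P_N$ invertible. Let $P_0\in L^\infty(a,b;\CC^{n\times n})$ satisfy $\rp P_0\le0$. For $w\in H^N(a,b;\CC^n)$ put
$$
Lw=\sum_{k=0}^NP_kw^{(k)},\qquad \Phi w=\big(w^{(k)}(b),w^{(k)}(a)\big)_{k=0}^{N-1}\in\CC^{2nN}.
$$
Let $W_B,W_C\in\CC^{nN\times2nN}$ be the two block rows of an invertible matrix. We assume throughout that the system is \emph{impedance passive}, that is,
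\begin{equation}\label{eq:passive}
\rp\langle Lw,w\rangle\le\rp\langle W_B\Phi w,W_C\Phi w\rangle,\qquad w\in H^N.
\end{equation}
It is \emph{energy preserving} if equality always holds.

A \emph{density} is a measurable, bounded and uniformly positive definite matrix function $\Ha$ on $[a,b]$. We write $R=\Ha^{-1}$ and $w=\Ha x$. The state space is $X=L^2(a,b;\CC^n)$ with $\|x\|_X^2=\langle x,\Ha x\rangle$. On $\D(\A)=\{x:w\in H^N\}$ define $\A x=Lw$, $\B x=W_B\Phi w$ and $\C x=W_C\Phi w$. The plant is
$$
\dot x=\A x,\qquad \B x=u+d,\qquad y=\C x.
$$
This is the setting of \cite{HumPau18}, with the passage to port variables included in $W_B$ and $W_C$.

\begin{definition}
A \emph{set of materials} is a compact set $\M$ of positive definite $n\times n$ matrices with at least two elements. We denote by $\OM$ the set of densities with values in $\M$, equipped with the complete $L^1$-metric. The set $\M$ is \emph{matched} if $N$ is odd and $Z(M)$ is the same for all $M\in\M$.
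\end{definition}

For odd $N$ the matrix $MP_N$ is similar to the Hermitian matrix $M^{1/2}P_NM^{1/2}$, and its sign is
$$
\Theta(M):=\sgn(MP_N)=M^{1/2}\sgn(M^{1/2}P_NM^{1/2})M^{-1/2}.
$$
It follows that
\begin{equation}\label{eq:Theta}
P_N\Theta(M)=Z(M)>0,\qquad M^{-1}\Theta(M)\text{ is Hermitian}.
\end{equation}
Thus $\M$ is matched exactly when $\Theta$ is constant on $\M$. This means that all the materials split $\CC^n$ into right-moving and left-moving waves in the same way. If $P_N$ is definite, then $\Theta=\pm I$ and every $\M$ is matched.

The negative results need the following assumption, which holds for all energy preserving systems.

\begin{assumption}\label{ass}
$\rp P_0=0$ on a set of positive measure.
\end{assumption}

Fix distinct frequencies $\omega_1,\dots,\omega_q\in\RR$. The reference and the disturbance are
$$
y_{ref}(t)=\sum_{k=1}^qe^{i\omega_kt}y_k,\qquad d(t)=\sum_{k=1}^qe^{i\omega_kt}d_k
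$$
with arbitrary $y_k,d_k\in\CC^{nN}$. With the error $e=y-y_{ref}$, a \emph{controller} is a system
$$
\dot z=\G_1z+\G_2e,\qquad u=Kz-D_ce
$$
with bounded coefficients on a Banach space. The closed-loop operator is
$$
A_e(x,z)=(\A x,\ \G_1z+\G_2\C x),
$$
defined for those $(x,z)$ with $x\in\D(\A)$ and $(\B+D_c\C)x=Kz$. The controller \emph{stabilizes} the plant if $A_e$ generates an exponentially stable semigroup. It \emph{regulates} the plant if, in addition, there is $\alpha>0$ such that $e^{\alpha\cdot}e(\cdot)\in L^2(0,\infty)$ for all signals and all classical solutions of the closed loop.

We use two known results.
\begin{enumerate}
\item[(G)] The restriction of $\A$ by $nN$ independent linear conditions on $\Phi w$ generates a contraction semigroup if it is dissipative. The same holds for $A_e$ when the controller acts on a finite-dimensional Hilbert space. See \cite{LeGZwa05} and \cite[Thms.~3.2, 3.5]{Aug18}.
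\item[(W)] If $A$ generates a contraction semigroup $T_A$ on a Hilbert space and $\|(A-i\omega)x\|\ge\alpha\|x\|$ for all $\omega\in\RR$ and $x\in\D(A)$, then $\|T_A(t)\|\le e^{\pi/2-\alpha t}$. See \cite[Thm.~1.3]{Wei21}.
\end{enumerate}

\section{Stabilization of matched materials}\label{sec:pos}

The positive results rest on an estimate in which $\Ha$ is never differentiated.

\begin{lemma}\label{lem:est}
If $\M$ is matched, there is $C>0$ such that
$$
(1+|\omega|)^{1-1/N}\|w\|^2\le C\big(|\Phi w|^2+\|w\|\,\|(L-i\omega R)w\|\big)
$$
for all $\Ha\in\OM$, $\omega\in\RR$ and $w\in H^N$.
\end{lemma}

\begin{proof}
Write $N=2m+1$. Let $\|w\|=1$, $f=(L-i\omega R)w$ and $E=|\Phi w|^2+\|f\|$. Put $g(\zeta)=e^{\gamma\zeta}$ with $\gamma>0$. By \eqref{eq:Theta} the function $(\Theta w)^*Rw$ is real, so
\begin{equation}\label{eq:mult}
\rp\int_a^b g\,(\Theta w)^*Lw=\rp\int_a^b g\,(\Theta w)^*f.
\end{equation}
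Since $\Theta^*P_N=Z$, integration by parts turns the terms of order $N$ and $N-1$ on the left into
$$
(-1)^{m+1}\frac{N\gamma}{2}\int_a^b g\,(w^{(m)})^*Zw^{(m)}+(-1)^m\rp\int_a^b g\,(w^{(m)})^*\Theta^*P_{N-1}w^{(m)}.
$$
The remainders and the terms of lower order are bounded by $C_\gamma(|\Phi w|^2+\|w\|_m\|w\|_{m-1})$, where the last product is absent if $m=0$. As $Z>0$, we can fix $\gamma$ so large that the first term dominates the second. For $m=0$ we obtain $1\le CE$, which is the claim. For $m\ge1$, interpolating $\|w\|_{m-1}$ between $\|w\|$ and $\|w\|_m$ gives
\begin{equation}\label{eq:kato}
\|w\|_m^2\le C(1+E).
\end{equation}

For $\omega$ in a bounded set, Gronwall's inequality applied to $Lw-i\omega Rw=f$ gives $1\le C(|\Phi w|+\|f\|)$, so $E\ge c$. It remains to consider large $|\omega|$, and we may assume that $1+E\le|\omega|$. The equation then gives $\|w\|_N\le C|\omega|$. Pairing it with $w$, integrating by parts and interpolating, we find
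$$
c|\omega|\le E+\|w\|_m\|w\|_{m+1}\le E+C\|w\|_m^{\frac{2N}{N+1}}\|w\|_N^{\frac{2}{N+1}}\le C(1+E)^{\frac N{N+1}}|\omega|^{\frac2{N+1}},
$$
where the last step uses \eqref{eq:kato}. Hence $1+E\ge c|\omega|^{1-1/N}$, which proves the claim for large $|\omega|$.
\end{proof}

\begin{theorem}\label{thm:pos}
Let $\M$ be matched. Let $W\in\CC^{nN\times2nN}$ have full rank, and assume that $\rp\langle Lw,w\rangle\le-c|\Phi w|^2$ whenever $W\Phi w=0$. Then there is $\alpha>0$ such that, for every $\Ha\in\OM$, the restriction $A$ of $\A$ by $W\Phi w=0$ generates a semigroup with $\|T_A(t)\|\le e^{\pi/2-\alpha t}$. This applies to the feedback $u=-\kappa y$ for every $\kappa>0$.
\end{theorem}

\begin{proof}
The operator $A$ generates a contraction semigroup by (G). For $x\in\D(A)$ we have $(A-i\omega)x=(L-i\omega R)w$ and $c|\Phi w|^2\le\|w\|\,\|(L-i\omega R)w\|$. Lemma \ref{lem:est} therefore gives $\|(A-i\omega)x\|_X\ge\alpha\|x\|_X$ with $\alpha$ independent of $\Ha$ and $\omega$, and (W) applies. For $W=W_B+\kappa W_C$, the right side of \eqref{eq:passive} equals $-\kappa|\C x|^2$, and $|\Phi w|\le C(|\B x|+|\C x|)\le C|\C x|$.
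\end{proof}

\section{Wave trapping by unmatched materials}\label{sec:neg}

In this section we show that the matching condition is necessary. The obstruction consists of approximate eigenfunctions that vanish at the boundary.

\begin{definition}
A density $\Ha$ is \emph{trapping} if for every $\varepsilon>0$ there are $\omega\in\RR$ and $w\in H^N$ such that
\begin{equation}\label{eq:trap}
\Phi w=0,\qquad\|(L-i\omega R)w\|<\varepsilon\|w\|.
\end{equation}
\end{definition}

No controller stabilizes a plant with a trapping density. Indeed, $(Rw,0)\in\D(A_e)$ and $(A_e-i\omega)(Rw,0)=((L-i\omega R)w,0)$, so $A_e$ cannot have a bounded resolvent on $i\RR$.

If $\rp P_0=0$ a.e., nonlinear or state feedback does not help either. Let $x$ be any classical solution of $\dot x=\A x$ with $x(0)=Rw$, whatever its boundary values. Integration by parts shows that the derivative of $e^{-i\omega t}\langle x(t),w\rangle$ has modulus at most $\varepsilon\|w\|\|\Ha x(t)\|$. Consequently $\int_0^\infty\|x(t)\|dt\ge c\,\varepsilon^{-1}\|x(0)\|$.

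We build trapping densities from periodic layers with the following property.

\begin{definition}
Let $T(s,\xi)$, $(s,\xi)\in[0,1]\times[\xi_1,\xi_2]$, be self-adjoint operators with compact, norm continuous resolvents. The family has a \emph{pocket at level} $\mu\in\RR$ if $\mu\in\sigma(T(0,\xi_0))$ for some $\xi_0$, while $\mu\notin\sigma(T(s,\xi))$ whenever $s=1$ or $\xi\in\{\xi_1,\xi_2\}$.
\end{definition}

Put $J=i^{N-1}P_N$, which is Hermitian. In the next two lemmas $\{M_0,M_1\}$ is an unmatched set of two materials, and $\K$ is the segment joining $M_0^{-1}$ and $M_1^{-1}$. The first lemma is proved in the Appendix.

\begin{lemma}\label{lem:pocket}
There are $\lambda\in\RR$, $\ell>0$, smooth $\ell$-periodic functions $R^0,R^1:\RR\to\K$ and numbers $\xi_1<\xi_2<\xi_1+2\pi/\ell$ such that the operators
$$
T(s,\xi)=J(D+\xi)^N-\lambda R^s,\qquad R^s=(1-s)R^0+sR^1,
$$
acting on $\ell$-periodic functions, have a pocket at level $0$.
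\end{lemma}

If $s$ varies slowly in space, a wave in the pocket can neither enter the region $s=1$ nor move its quasimomentum out of $[\xi_1,\xi_2]$. The next lemma makes this precise, with enough accuracy to allow for the lower order terms.

\begin{lemma}\label{lem:quasi}
Let $\zeta_0\in(a,b)$ be a Lebesgue point of $P_0$ with $\rp P_0(\zeta_0)=0$, and let $\varepsilon>0$. Every neighbourhood of $\zeta_0$ contains a compact interval $I$ such that \eqref{eq:trap} holds for some smooth $R:I\to\K$, some $\omega\in\RR$ and some $w$ supported in $I$.
\end{lemma}

\begin{proof}
We first work on $\RR$, with the Hermitian matrices $J_0=-iP_0(\zeta_0)$ and $J_k=i^{k-1}P_k$ for $k\ge1$. Choose a smooth $\varsigma:\RR\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. For small $\eta>0$ put
$$
L_\eta=\sum_{k=0}^N\eta^{2(N-k)}J_kD^k,\qquad R_\eta(y)=R^{\varsigma(\eta y)}(y),\qquad r=4N+2.
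$$
We write $A_\eta=L_\eta-\lambda_\eta R_\eta$, where the real numbers $\lambda_\eta\to\lambda$ will be chosen in Step 3.

\emph{Step 1: Cut-offs.} Let $f\in C_c^\infty(\RR)$, and let $f^{(j)}_\eta$ denote multiplication by $f^{(j)}(\eta y)$. Let $\psi(\xi)=\sum_l\hat\psi_le^{il\ell\xi}$ be smooth and $2\pi/\ell$-periodic. The operator $(\psi(D)v)(y)=\sum_l\hat\psi_lv(y+l\ell)$ commutes with $L_\eta$, $R^0$ and $R^1$. Taylor's formula for $f(\eta y+\eta l\ell)$ and the rapid decay of $\hat\psi_l$ give
\begin{equation}\label{eq:calc}
\psi(D)f_\eta=\sum_{j<r}\frac{(-i\eta)^j}{j!}f_\eta^{(j)}\psi^{(j)}(D)+O(\eta^r)
\end{equation}
as operators on $L^2$ and on $H^N$. The same holds with $\varsigma$ in place of $f$. Moreover,
$$
[A_\eta,f_\eta\psi(D)]=[L_\eta,f_\eta]\psi(D)+\lambda_\eta(R^1-R^0)f_\eta[\psi(D),\varsigma_\eta].
$$
By Leibniz' rule and \eqref{eq:calc} it follows that
\begin{equation}\label{eq:comm}
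\begin{aligned}
\|[A_\eta,f_\eta\psi(D)]v\|\le{}&C\eta\sum_{j=1}^r\big(\|f_\eta^{(j)}\psi(D)v\|_N+\|f_\eta\psi^{(j)}(D)v\|\big)\\&+C\eta^r\|v\|.
\end{aligned}
\end{equation}

\emph{Step 2: Smallness in the forbidden region.} Call the pair $(f,\psi)$ \emph{regular} if $T(s,\xi)$ is invertible for all $s\in\varsigma(\supp f)$ and $\xi\in\supp\psi$. Invertibility is an open condition and is $2\pi/\ell$-periodic in $\xi$. Derivatives of a regular pair form regular pairs. Suppose that $\|v_\eta\|=1$ and $\|A_\eta v_\eta\|=O(\eta^r)$. We claim that for $0\le j\le r$
\begin{equation}\label{eq:small}
\|f_\eta\psi(D)v_\eta\|_N=O(\eta^j)\quad\text{for every regular pair }(f,\psi).
\end{equation}
For $j=0$ this holds because $v_\eta$ is bounded in $H^N$. Assume it for some $j<r$, and fix a regular pair. The Bloch decomposition \cite[Sec.~XIII.16]{ReeSim78} represents $JD^N-\lambda R^s$ by the fibres $T(s,\xi)$, and $\psi(D)$ by multiplication with $\psi(\xi)$. By compactness there is $C_0$ such that
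$$
\|v\|_N\le C_0\|(JD^N-\lambda R^s)v\|,\qquad v\in\psi(D)H^N,\quad s\in\varsigma(\supp f).
$$
After splitting $f$ by a finite partition of unity, we may assume that one such $s$ satisfies $C_0|\lambda|\|R^{\varsigma(Y)}-R^s\|_\infty\le\frac12$ for all $Y\in\supp f$. By \eqref{eq:calc} and the induction hypothesis, $g=f_\eta\psi(D)v_\eta$ differs from $\psi(D)f_\eta v_\eta$ by $O(\eta^{j+1})$ in $H^N$. Hence
$$
\begin{aligned}
\|g\|_N&\le C_0\|(JD^N-\lambda R^s)g\|+O(\eta^{j+1})\\
&\le C_0\|A_\eta g\|+\big(\tfrac12+o(1)\big)\|g\|_N+O(\eta^{j+1}).
\end{aligned}
$$
By \eqref{eq:comm} and the induction hypothesis, $\|A_\eta g\|=O(\eta^{j+1})$. This proves \eqref{eq:small}.

\emph{Step 3: A localized approximate solution.} Let $\chi=f_\eta\psi(D)$, where $f=1$ on $[-3,3]$ and $\supp f\subset[-4,4]$, and where $\psi=1$ on $[\xi_1,\xi_2]$ and $\psi$ is supported, modulo $2\pi/\ell$, in a slightly larger interval. By the pocket property, $(f^{(j)},\psi)$ and $(f,\psi^{(j)})$ are regular for all $j\ge1$.

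The pocket also provides a solution $\phi\ne0$ of $JD^N\phi=\lambda R^0\phi$ with $\phi(y+\ell)=e^{i\xi_0\ell}\phi(y)$. Put $v^0(y)=\eta^{1/2}h(\eta y)\phi(y)$ with $0\ne h\in C_c^\infty(-1,1)$. Then $\|v^0\|$ has a positive limit, and
$$
\|(L_\eta-\lambda R_\eta)v^0\|=O(\eta),\qquad\|\chi v^0-v^0\|=O(\eta),
$$
the latter because $\psi(\xi_0)=1$.

The operator $R_\eta^{-1}L_\eta$ is self-adjoint in $L^2$ with the weight $R_\eta$, and the weighted norms are uniformly equivalent to $\|\cdot\|$. Its spectral projection onto $[\lambda-\eta^{1/2},\lambda+\eta^{1/2}]$ changes $v^0$ by $O(\eta^{1/2})$. Divide this interval into at most $\eta^{-r}$ intervals of length at most $\eta^r$, and let $v^1,v^2,\dots$ be the corresponding spectral components of $v^0$. Then $\sum_{l\ge1}\|\chi v^l\|\ge c$, whereas orthogonality and the Cauchy-Schwarz inequality give $\sum_{l\ge1}\|v^l\|\le C\eta^{-r/2}$. Hence one normalized component $v_\eta$, with $\lambda_\eta$ taken from its interval, satisfies
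$$
\|v_\eta\|=1,\qquad\|A_\eta v_\eta\|=O(\eta^r),\qquad\|\chi v_\eta\|\ge c\eta^{r/2}.
$$
Now \eqref{eq:comm} and \eqref{eq:small} yield $\|A_\eta\chi v_\eta\|\le C\eta^r\le C\eta^{2N+1}\|\chi v_\eta\|$.

\emph{Step 4: Rescaling.} For $|\zeta_1-\zeta_0|\le\eta$ put $y=(\zeta-\zeta_1)/\eta^2$ and
$$
w(\zeta)=(\chi v_\eta)(y),\qquad R(\zeta)=R_\eta(y),\qquad\omega=\lambda_\eta\eta^{-2N}.
$$
Then $w$ is supported in $I=[\zeta_1-4\eta,\zeta_1+4\eta]$, and
$$
\|(L-i\omega R)w\|\le C\eta\|w\|+\|(P_0-P_0(\zeta_0))w\|.
$$
By Fubini's theorem, the mean over $\zeta_1$ of the square of the last term is at most
$$
\frac{\|w\|^2}{2\eta}\int_{|\zeta-\zeta_0|\le5\eta}|P_0(\zeta)-P_0(\zeta_0)|^2d\zeta=o(1)\|w\|^2.
$$
A small $\eta$ and a suitable $\zeta_1$ give \eqref{eq:trap}.
\end{proof}

\begin{theorem}\label{thm:neg}
Let Assumption \ref{ass} hold.
\begin{enumerate}[a)]
\item If $\M$ is not matched, the trapping densities are residual in $\OM$.
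\item If $N$ is even, or if $N$ is odd and $P_N$ is indefinite, the trapping densities are residual among the continuous densities with the supremum norm.
\end{enumerate}
In both cases they are dense, and no controller stabilizes the corresponding plants.
\end{theorem}

\begin{proof}
Assumption \ref{ass} provides a point $\zeta_0$ as in Lemma \ref{lem:quasi}. Let $\mathcal U_\varepsilon$ be the set of densities for which \eqref{eq:trap} has a solution $(\omega,w)$. By Baire's theorem it suffices to show that $\mathcal U_\varepsilon$ is open and dense in the two spaces.

Suppose that $R^{-1}\in\mathcal U_\varepsilon$ and that $R_j\to R$ weak-$*$ in $L^\infty$. We claim that $R_j^{-1}\in\mathcal U_\varepsilon$ for large $j$. Let $w_j$ solve $(L-i\omega R_j)w_j=(L-i\omega R)w$ with zero Cauchy data at $a$. By Gronwall's inequality, $w_j$ is bounded in $H^N$ and hence precompact in $C^{N-1}$. Every limit point solves the same initial value problem as $w$, so $w_j\to w$ in $C^{N-1}$. In particular $\Phi w_j\to0$. Subtracting from $w_j$ the polynomial of degree below $2N$ with the same traces proves the claim. Openness in both spaces follows.

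a) Choose an unmatched pair $\{M_0,M_1\}\subset\M$. Given $\Ha\in\OM$, replace $\Ha^{-1}$ on a short interval $I$ by the function of Lemma \ref{lem:quasi}. The new density lies in $\mathcal U_\varepsilon$. On $I$ its inverse takes values in $\K$, so it is a weak-$*$ limit of step functions with the two values $M_0^{-1}$ and $M_1^{-1}$. By the claim, $\mathcal U_\varepsilon\cap\OM$ contains a density that differs from $\Ha$ only on $I$.

b) Given a continuous $\Ha$, put $M_0=\Ha(\zeta_0)$. There are matrices $M_1$ arbitrarily close to $M_0$ such that $\{M_0,M_1\}$ is unmatched. For even $N$ any $M_1\ne M_0$ will do. For odd $N$ the two eigenspaces of $\Theta(M_0)$ are nontrivial, and by \eqref{eq:Theta} they are $M^{-1}$-orthogonal for every $M$ with $\Theta(M)=\Theta(M_0)$. It thus suffices to choose $M_1$ so that this orthogonality fails. Now replace $\Ha^{-1}$ on a short interval $I$ as before, and interpolate linearly just outside $I$. The result is continuous, uniformly close to $\Ha$, and lies in $\mathcal U_\varepsilon$.
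\end{proof}

Theorems \ref{thm:pos} and \ref{thm:neg} together give the classification.

\begin{corollary}\label{cor:all}
Let Assumption \ref{ass} hold. Every plant with $\Ha\in\OM$ can be stabilized if and only if $\M$ is matched. A boundary condition $W$ as in Theorem \ref{thm:pos} gives exponential stability for all densities if and only if $N$ is odd and $P_N$ is definite.
\end{corollary}

\section{Robust regulating controller for a set of materials}\label{sec:reg}

We call $i\omega$ a \emph{transmission zero} of the plant if $\A x=i\omega x$ and $\C x=0$ for some $x\ne0$. For arbitrary $\kappa,\epsilon>0$, consider on $(\CC^{nN})^q$ the passive controller
\begin{equation}\label{eq:contr}
\dot z_k=i\omega_kz_k-e\quad(1\le k\le q),\qquad u=\epsilon\sum_{k=1}^qz_k-\kappa e.
\end{equation}
It has the same order as the minimal order controller of \cite{HumPau18}.

\begin{theorem}\label{thm:reg}
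Under Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}[(i)]
\item Each plant with $\Ha\in\OM$ is regulated by some controller, which may depend on $\Ha$.
\item The set $\M$ is matched, and no plant with $\Ha\in\OM$ has a transmission zero in $\{i\omega_1,\dots,i\omega_q\}$.
\item The controller \eqref{eq:contr} regulates every plant with $\Ha\in\OM$.
\end{enumerate}
If these hold and $\M^{-1}=\{M^{-1}:M\in\M\}$ is convex, the decay rate in (iii) can be chosen independently of $\Ha$.
\end{theorem}

\begin{proof}
For any stabilizing controller, choose $\tilde x_k$ with $\B\tilde x_k=d_k$ and $\C\tilde x_k=y_k$, and put
$$
(x^k,z^k)=(\tilde x_k,0)+(i\omega_k-A_e)^{-1}\big((\A-i\omega_k)\tilde x_k,0\big).
$$
Then $\sum_ke^{i\omega_kt}(x^k,z^k)$ solves the closed loop. We call it the steady state. It satisfies
\begin{equation}\label{eq:steady}
\A x^k=i\omega_kx^k,\qquad(i\omega_k-\G_1)z^k=\G_2(\C x^k-y_k),
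\end{equation}
and every other solution differs from it by an orbit of $T_{A_e}$.

Clearly (iii) implies (i). If (i) holds, then $\M$ is matched by Theorem \ref{thm:neg}. The steady state error is square integrable, so $\C x^k=y_k$. Thus $\C$ maps the $nN$-dimensional kernel of $\A-i\omega_k$ onto $\CC^{nN}$. It is therefore injective on this kernel, which proves (ii).

Assume (ii), and use the norm $(\|x\|_X^2+\epsilon|z|^2)^{1/2}$. By \eqref{eq:passive},
\begin{equation}\label{eq:diss}
\rp\langle A_e(x,z),(x,z)\rangle\le-\kappa|\C x|^2,
\end{equation}
so $A_e$ generates a contraction semigroup by (G). Suppose that the hypothesis of (W) fails for every $\alpha>0$. Then there are unit vectors $(x_j,z^{(j)})$ and real numbers $\beta_j$ with $(A_e-i\beta_j)(x_j,z^{(j)})\to0$. If $\M^{-1}$ is convex, we also allow the density to depend on $j$. By \eqref{eq:diss}, $\C x_j\to0$, and hence $(\G_1-i\beta_j)z^{(j)}\to0$.

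If $|\beta_j|\to\infty$ along a subsequence, then $z^{(j)}\to0$. Thus $\B x_j\to0$ and $\Phi w_j\to0$. Lemma \ref{lem:est} gives $w_j\to0$, a contradiction.

Otherwise $w_j$ is bounded in $H^N$. Along a subsequence, $\beta_j\to\beta$, $z^{(j)}\to z$, $w_j\to w$ in $C^{N-1}$ and $R_j\to R$ weak-$*$. Here $R^{-1}\in\OM$, because either the density is fixed or $\M^{-1}$ is convex. With $x=Rw$ we obtain $(x,z)\ne0$ and
$$
\A x=i\beta x,\qquad\C x=0,\qquad\B x=Kz,\qquad\G_1z=i\beta z.
$$
If $\beta$ is none of the $\omega_k$, then $z=0$, so $\Phi w=0$ and $x=0$. If $\beta=\omega_k$, then $x=0$ by (ii). Only the $k$th block of $z$ can then be nonzero, and $Kz=0$ gives $z=0$. Both cases are contradictions. Hence (W) yields $\|T_{A_e}(t)\|\le e^{\pi/2-\alpha t}$, with $\alpha$ independent of $\Ha$ in the convex case.

The $k$th block of the second equation in \eqref{eq:steady} reads $\C x^k=y_k$, so the steady state error vanishes. Applying \eqref{eq:diss} to the difference between a solution and the steady state gives $\int_t^\infty|e|^2\le Ce^{-2\alpha t}$. Therefore $e^{\alpha'\cdot}e(\cdot)\in L^2$ for $0<\alpha'<\alpha$.
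\end{proof}

Condition (ii) involves all arrangements. For interval uncertainty, a small gain argument reduces it to a one-parameter family of homogeneous plants.

\begin{lemma}\label{lem:edge}
Let the system be energy preserving, and let $\M^{-1}$ be convex with a least element $R_-$ and a greatest element $R_+$. If $i\omega$ is not a transmission zero for any constant $R$ on the segment from $R_-$ to $R_+$, then it is not one for any $\Ha\in\OM$.
\end{lemma}

\begin{proof}
By (G), applied to $L$ and $-L$, the operator $-iL$ with the condition $W_C\Phi w=0$ is self-adjoint. It has compact resolvent. Put $\bar R=\frac12(R_++R_-)$, $\Delta=\frac12(R_+-R_-)$ and
$$
G=\omega\Delta^{1/2}(-iL-\omega\bar R)^{-1}\Delta^{1/2}.
$$
For $\Ha\in\OM$ we can write $R=\bar R+\Delta^{1/2}U\Delta^{1/2}$ with $\|U\|_\infty\le1$, and $i\omega$ is a transmission zero exactly when $I-UG$ is not injective. By hypothesis $I-tG$ is injective for $-1\le t\le1$. Since $G$ is compact and self-adjoint, $\|G\|<1$, and the claim follows.
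\end{proof}

\section{The Euler-Bernoulli beam and the Airy equation}\label{sec:ex}

The beam equation $\rho\nu_{tt}=-(EI\,\nu_{\zeta\zeta})_{\zeta\zeta}$, which is the example of \cite{HumPau18}, has $N=2$, $P_0=0$ and $\Ha=\diag(\rho^{-1},EI)$. Take any two different pairs $(\rho,EI)$, however close. By Theorem \ref{thm:neg}, a generic measurable arrangement of them cannot be stabilized, even with four boundary controls and exact knowledge of the arrangement.

For comparison, the string $\rho\nu_{tt}=(T\nu_\zeta)_\zeta$ has $N=1$ and $Z=\diag\big((\rho T)^{1/2},(\rho T)^{-1/2}\big)$. Here matching means equality of the classical impedances $\sqrt{\rho T}$.

Finally, consider $\rho(\zeta)w_t=w_{\zeta\zeta\zeta}$ on $[0,1]$. Let $\rho$ be any measurable function with values in $[\rho_-,\rho_+]$, where $0<\rho_-<\rho_+$. The input and output
$$
u=\frac12\begin{bmatrix}w''(1)+w''(0)\\-w'(1)-w'(0)\\w(1)+w(0)\end{bmatrix},\qquad y=\begin{bmatrix}w(1)-w(0)\\w'(1)-w'(0)\\w''(1)-w''(0)\end{bmatrix}
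$$
make the system energy preserving, and the materials are matched since $P_3=1$. For constant $\rho$ the transmission zeros are given by $\omega\rho=(2\pi l)^3$, $l\in\mathbb Z$. By Theorem \ref{thm:reg} and Lemma \ref{lem:edge}, all these plants can be regulated if and only if
$$
(2\pi l)^3\notin\big[\,|\omega_k|\rho_-,\ |\omega_k|\rho_+\big]\qquad\text{for all }k\text{ and all }l=0,1,2,\dots
$$
In that case \eqref{eq:contr} regulates all of them with a common decay rate.

\section{Conclusions}

For impedance passive port-Hamiltonian systems with full boundary control and observation that satisfy Assumption \ref{ass}, we determined the sets of materials whose arrangement can be left unknown. The order must be odd, the impedances must agree, and no arrangement may have a transmission zero at a signal frequency. Under these conditions the passive controller works for every arrangement. If one of them fails, some arrangement cannot be regulated by any controller.

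\appendix

\section{Construction of a pocket}

\begin{proof}[Proof of Lemma \ref{lem:pocket}]
\emph{Step 1: Two coupled waves with opposite directions.} Put $V=\frac12(M_1^{-1}-M_0^{-1})$. If $N$ is odd, let $R_*$ be the midpoint of $\K$. If $N$ is even, let $R_*$ be an interior point of $\K$ with $\tr(R_*^{-1}V)\ne0$. Such a point exists because $\log\det$ is strictly concave on $\K$.

The assertion is invariant under a simultaneous congruence of $J$ and $\K$, and under $(J,\lambda)\mapsto(-J,-\lambda)$. We may thus assume that $R_*=I$ and $J=\diag(\gamma_1,\dots,\gamma_n)$. A \emph{wave} is a pair $\alpha=(m_\alpha,\xi_\alpha)\in\{1,\dots,n\}\times\RR$ with $\gamma_{m_\alpha}\xi_\alpha^N=1$. We claim that there are waves $\alpha_\pm$ with
$$
\xi_{\alpha_+}>0>\xi_{\alpha_-},\qquad V_{m_{\alpha_+}m_{\alpha_-}}\ne0.
$$
For even $N$ some $V_{mm}$ is nonzero. We may assume that $\gamma_m>0$, and take $\alpha_\pm=(m,\pm\gamma_m^{-1/N})$. For odd $N$, if the claim failed, then $V$ would commute with $\sgn J$. Both matrices $(I\pm V)^{-1}J$ would then have the sign $\sgn J$, contrary to $\Theta(M_0)\ne\Theta(M_1)$.

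Put $p=\xi_{\alpha_+}-\xi_{\alpha_-}$, and define Hermitian matrices indexed by all the waves:
$$
\Gamma=\diag(N/\xi_\alpha),\qquad B_{\alpha\beta}=\begin{cases}V_{m_\alpha m_\beta},&|\xi_\alpha-\xi_\beta|=p,\\0,&\text{otherwise}.\end{cases}
$$
By the claim, $B$ does not commute with the positive spectral projection $\Pi_+$ of $\Gamma$.

\emph{Step 2: A turning point.} By Rellich's theorem \cite[Sec.~II.6]{Kat76}, the matrix $\tau\Gamma+B$ has eigenvalues $\mu_l(\tau)$ and orthonormal eigenvectors $a_l(\tau)$ that are real analytic in $\tau\in\RR$. We have $\mu_l'=a_l^*\Gamma a_l$, and $|\mu_l(\tau)|\to\infty$ as $|\tau|\to\infty$.

Suppose that every $\mu_l$ is monotone. Let $F$ be the sum of the increasing ones, and $\Pi(\tau)$ the orthogonal projection onto the span of their eigenvectors. For large $|\tau|$ of either sign, $F(\tau)/\tau$ is the sum of the positive eigenvalues of $\Gamma+B/\tau$. Hence
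$$
F(\tau)-\tau\tr(\Gamma\Pi_+)\to\tr(B\Pi_+)\qquad\text{as }\tau\to\pm\infty.
$$
The derivative of the left side is $\tr(\Gamma\Pi(\tau))-\tr(\Gamma\Pi_+)$. It is nonpositive, and it vanishes only where $\Pi(\tau)=\Pi_+$. Since the two limits agree, $\Pi(\tau)=\Pi_+$ for all $\tau$. But $\Pi(0)$ commutes with $B$, a contradiction.

Thus some $\mu_l$ has a strict local extremum. We treat a minimum. For a maximum, apply Step 3 to $(-\Gamma,-B)$ and change the sign of the level.

\emph{Step 3: A pocket for a first order model.} Near the minimum,
$$
\mu_l(\tau)=\mu_*+b_l(\tau-\tau_*)^{2h}+\dots,\qquad b_l>0.
$$
Among all branches of this form with the same $\tau_*$, $\mu_*$ and $h$, let $\mu_1$ have the smallest coefficient. Let $\mu_1,\dots,\mu_\varrho$ be the branches identical to it. For $\mu$ slightly larger than $\mu_*$, the equation $\mu_1(\tau)=\mu$ has two solutions near $\tau_*$,
$$
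\tau_\pm=\tau_*\pm\big((\mu-\mu_*)/b_1\big)^{1/2h}(1+o(1)),
$$
which are analytic in $\mu>\mu_*$. Put $\nu=\tau_+-\tau_-$.

Suppose that $\mu_l(\tau_-+j\nu)=\mu$ identically in $\mu$, for some $l$ and some $j\in\mathbb Z$. Then
$$
\mu_l(\tau)=\mu_*+b_1(2j-1)^{-2h}(\tau-\tau_*)^{2h}+\dots
$$
The minimality of $b_1$ forces $j\in\{0,1\}$, and then $l\le\varrho$ by analyticity. For any other pair $(l,j)$ the equality holds for at most countably many $\mu$. We can therefore fix $\mu\ne0$, as close to $\mu_*$ as we wish, such that
\begin{equation}\label{eq:nonres}
\mu_l(\tau_-+j\nu)=\mu\quad\Longleftrightarrow\quad l\le\varrho\ \text{ and }\ j\in\{0,1\}.
\end{equation}
For $l,l'\le\varrho$, subtracting the eigenvalue equations at $\tau_+$ and $\tau_-$ gives $a_l(\tau_+)^*\Gamma a_{l'}(\tau_-)=0$. Consequently
$$
Q:=\big(a_l(\tau_+)^*Ba_{l'}(\tau_-)\big)_{l,l'\le\varrho}=\mu\big(a_l(\tau_+)^*a_{l'}(\tau_-)\big)_{l,l'\le\varrho}.
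$$
The last matrix tends to $I$ as $\mu\to\mu_*$, so we may assume that $Q$ is invertible.

On $2\pi/\nu$-periodic functions of a variable $Y$, consider
$$
S(s,\tau)=\Gamma(D+\tau)+\theta_s(Y)B,\qquad\theta_s(Y)=1+2\varepsilon s\cos\nu Y,
$$
where $0\le s\le1$ and $\tau=\tau_-+\varepsilon t$ with $|t|\le1$. For $\varepsilon=0$, by \eqref{eq:nonres}, the kernel of $S-\mu$ is spanned by $a_l(\tau_+)e^{i\nu Y}$ and $a_l(\tau_-)$, $l\le\varrho$. For small $\varepsilon$, the Schur complement of $S-\mu$ on this space is
$$
\varepsilon\begin{bmatrix}t\mu_1'(\tau_+)I&sQ\\sQ^*&t\mu_1'(\tau_-)I\end{bmatrix}+O(\varepsilon^2).
$$
Since $\mu_1'(\tau_+)>0>\mu_1'(\tau_-)$ and $Q$ is invertible, the block matrix is invertible for $(s,t)\ne(0,0)$. Hence we can fix $\varepsilon\in(0,\nu/2)$ such that $S-\mu$ is invertible whenever $s=1$ or $|t|=1$. As $\mu\in\sigma(S(0,\tau_-))$, the family $S$ has a pocket at level $\mu$.

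\emph{Step 4: Return to order $N$.} By Dirichlet's approximation theorem there is a sequence of integers $k\to\infty$, and there are integers $n_\alpha=n_\alpha(k)$, with $k\xi_\alpha/p-n_\alpha\to0$ for every wave $\alpha$. Put $\delta=p/(k\nu)$ and $\ell=2\pi/(\delta\nu)$. On $\ell$-periodic functions, and for the same $(s,\tau)$ as above, define
$$
S_k(s,\tau)=\delta^{-1}\big(J(D+\delta\tau)^N-I\big)+2\theta_s(\delta y)\cos(py)V.
$$
In the Fourier bases, both $S$ and $S_k$ are the sum of a diagonal operator and a uniformly bounded potential.

Fix a large $\Lambda$. Let $\hat S$ and $\hat S_k$ be their compressions to the spans of
$$
\mathbf e_\alpha e^{ij\nu Y}\quad\text{and}\quad\mathbf e_{m_\alpha}e^{i(n_\alpha+j)\delta\nu y},\qquad\alpha\text{ a wave},\quad|j|\le\Lambda,
$$
respectively, where $\mathbf e$ denotes coordinate vectors. For large $k$ the latter modes are distinct. Their diagonal entries satisfy
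$$
\delta^{-1}\Big(\gamma_{m_\alpha}\big(\xi_\alpha+\delta(\tau+j\nu+o(1))\big)^N-1\Big)\to\frac N{\xi_\alpha}(\tau+j\nu).
$$
If $\xi_\alpha-\xi_\beta=\pm p$, then $n_\alpha-n_\beta=\pm k$ for large $k$. Otherwise $|n_\alpha-n_\beta\mp k|\to\infty$. Thus the compressed potentials coincide for large $k$, and $\hat S_k\to\hat S$ as matrices, uniformly in $(s,\tau)$.

The quantity $|\gamma_m\xi^N-1|$ is at least $c$ times the minimum of $1$ and the distance from $\xi$ to its real zeros. Hence, for large $k$, all the diagonal entries omitted from $\hat S_k$ have modulus at least $c\Lambda$, and the same is true for $\hat S$. Write $S_k=S'+S''$, where $S'$ is block diagonal with respect to the retained and omitted modes, and $S''$ is off-diagonal and uniformly bounded. The omitted block of $G=(S'-i)^{-1}$ is $O(1/\Lambda)$, and so $GS''G=O(1/\Lambda)$. The identity
$$
(S_k-i)^{-1}=G-GS''G+GS''GS''(S_k-i)^{-1}
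$$
now gives $(S_k-i)^{-1}=\big((\hat S_k-i)^{-1}\oplus0\big)+O(1/\Lambda)$, and likewise for $S$.

The Hausdorff distance between the spectra of two bounded normal operators is at most the norm of their difference. Letting $k\to\infty$ and then $\Lambda\to\infty$, we conclude that $\sigma((S_k-i)^{-1})\to\sigma((S-i)^{-1})$ in this distance, uniformly in $(s,\tau)$. Thus $S_k(0,\tau_-)$ has an eigenvalue $\mu^{(k)}\to\mu$. On the three sides $s=1$ and $|t|=1$, the spectrum of $S_k$ stays away from $\mu$. So $S_k$ has a pocket at level $\mu^{(k)}$ for large $k$.

Finally, put
$$
\lambda=1+\delta\mu^{(k)},\qquad R^s(y)=I-2\delta\lambda^{-1}\theta_s(\delta y)\cos(py)V.
$$
The function $R^s$ is affine in $s$ and $\ell$-periodic in $y$, and it takes values in $\K$ for large $k$. Moreover,
$$
J(D+\delta\tau)^N-\lambda R^s=\delta\big(S_k(s,\tau)-\mu^{(k)}\big),
$$
and $\xi=\delta\tau$ ranges over an interval of length $2\delta\varepsilon<2\pi/\ell$.
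\end{proof}

\end{document}
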